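\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\Rs}{R_{\rm sep}}
\newcommand{\Rc}{R_{\rm cen}}
\newcommand{\Rl}{R_{\rm lat}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Tracking Correlated Auto-Regressive Processes with Separate Sensors: The Sum Rate at and near the Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Each of $K$ sensors observes one high-dimensional component of a Gauss--Markov process $X_t=AX_{t-1}+\xi_t$ and sends a packet in every time slot. A receiver must track all components in real time under mean square error. The innovations have an arbitrary nonsingular covariance across sensors. We study the least sum rate in the limit of large dimension. For $A=0$ this is the Gaussian multiterminal source coding problem. For the random walk $A=I$ we solve it for every $K$, every covariance and all error targets: separate sensors need exactly the rate of a single encoder that sees everything. For general $A$ we give a necessary and sufficient condition for this equality. Under a total error constraint $D$, we also find the exact sum rate whenever $\|A-I\|D$ is sufficiently small, with the parameters in a fixed compact range. It is attained by filtering at each sensor, quantizing and binning. In that regime, if $A=\alpha I$ with $0<\alpha<1$ and the sensors are correlated, codes that describe only the latest sample are strictly suboptimal.
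\end{abstract}

\section{Introduction}
A receiver that acts on remote measurements often gets them from several sensors, which see related quantities and cannot pool their readings. We ask how much communication this separation costs when the receiver has to be accurate at every instant.

Jinan, Parag and Tyagi~\cite{JPT} solved the tracking problem for one sensor and a high-dimensional AR[1] process with uncorrelated components. Their \emph{successive update} scheme spends each slot describing the receiver's error on the latest sample, and it is optimal as the dimension grows. They mention correlated components as an extension. Here the correlated components are held by different sensors: $X_t=AX_{t-1}+\xi_t$ has $K$ rows, the innovations have covariance $Q$ across rows, and sensor $k$ sees only row $k$.

For $A=0$ this is the classical multiterminal problem, in which separation is costly and the published formulas for the sum rate cover special cases. One might expect memory and deadlines to make matters worse. For a random walk they remove the difficulty, and the reason is short. A centralized encoder keeps the error covariance at $P$ by spending the rate
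\[
\tfrac12\log\det(P+Q)-\tfrac12\log\det P
\]
on a Gaussian measurement with precision matrix $P^{-1}-(P+Q)^{-1}$. This matrix is $-2$ times the gradient of the rate. The error targets constrain only the diagonal of $P$, so at the optimum the gradient is diagonal. Hence the best centralized measurement consists of $K$ measurements, one for each sensor.

For $A\ne I$ this coincidence generally fails, and most of our work concerns that case. A sensor can then gain by filtering its past before it quantizes. We show that in a neighborhood of the random walk no code does better than this.

Real-time coding with one encoder goes back to Gorbunov and Pinsker~\cite{GP}. The centralized rate used below is known from~\cite{TSM,TKPM}; see~\cite{KKKH,JPT} for fixed-rate schemes in large dimension. Witsenhausen~\cite{Wit} showed that a single encoder needs only the latest sample and its past packets. Y\"uksel~\cite{Yuk} showed by example that such structural results can fail with several encoders. We prove a failure of this kind for the Gaussian AR[1] process, at the level of the asymptotic rate.

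For memoryless sources, the standard multiterminal scheme is due to Berger and Tung~\cite{Berger,Tung}. It is optimal for two Gaussian sources~\cite{Ooh97,WTV}. For more sources its sum rate is optimal under conditions such as symmetry or low distortion~\cite{WTV,WCW,Ooh10,YZX,WC}, and the cost of separation vanishes as the distortion tends to zero~\cite{ZB}. Our random walk result needs neither symmetry nor low distortion. For sources with memory, Kostina and Hassibi~\cite{KH} study sensors that see noisy copies of one scalar process, Jung et al.~\cite{Jung} optimize the allocation of rates for sensor fusion, and Li, Tanaka and Kim~\cite{LTK} give rate lower bounds for control with several sensors. We know of no earlier exact real-time sum rate for an arbitrary number of arbitrarily correlated sources.

We borrow several tools. The scheme uses successive Wyner--Ziv decoding~\cite{CB}, implemented through the Poisson matching lemma of Li and Anantharam~\cite{LA}. The converses reveal a variable that makes the sensors conditionally independent, as in~\cite{WTV}. The sharper converse compares the conditional mean with a linear estimate, following Wang, Chen and Wu~\cite{WCW}.

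Our contributions are as follows. We determine exactly when separation costs nothing (Theorem~\ref{thm:iff}) and show that it never costs anything for random walks (Theorem~\ref{thm:walk}). We find the sum rate for total error $D$ when $\|A-I\|D$ is small (Theorem~\ref{thm:near}). For this we convert the deadline into a frequency-weighted error criterion, and construct filters that meet the resulting bound by solving a nonlinear Wiener--Hopf equation. In the same regime we show that describing only the latest sample is strictly suboptimal for correlated AR[1] processes with $0<\alpha<1$ (Theorem~\ref{thm:latest}).

Section~\ref{sec:form} formulates the problem, Section~\ref{sec:scheme} describes the scheme and Section~\ref{sec:results} states the results. Sections~\ref{sec:analysis} and~\ref{sec:filters} analyze the scheme and choose its filters. Section~\ref{sec:converse} proves the converse bounds, and the last section lists what remains open.

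\section{Problem Formulation}\label{sec:form}
Logarithms are natural. We write $\preceq$ for the semidefinite order, $\|A\|$ for the operator norm of a square matrix, and $\diag$ for the diagonal part.

\subsection{Observed random process}
Fix real $K\times K$ matrices $A$ and $Q\succ0$. The process $X_t\in\R^{K\times n}$ satisfies
\[
X_t=AX_{t-1}+\xi_t,\qquad t\ge1,\qquad X_0=0,
\]
where all columns of all the $\xi_t$ are independent $\mathcal N(0,Q)$ vectors. In slot $t$, sensor $k$ observes the row $X_{k,t}\in\R^n$.

\subsection{Encoders and channel}
All parties share randomness $M_0$ that is independent of the process. In slot $t$, sensor $k$ sends a packet $M_{k,t}$ that takes one of $\ell_{k,t}$ values. The code has \emph{rate} $R$ if $\sum_k\log\ell_{k,t}\le nR$ in every slot. We compare three classes of codes.
\begin{itemize}
\item In a \emph{separate} code, $M_{k,t}$ is a function of $M_0$ and $X_{k,1},\dots,X_{k,t}$.
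\item In a \emph{centralized} code, it is a function of $M_0$ and $X_1,\dots,X_t$.
\item In a \emph{latest-sample} code, it is a function of $M_0$, $X_{k,t}$ and the earlier packets of all sensors.
\end{itemize}
The last class contains every scheme that quantizes the receiver's current error on a sensor's latest sample. Our lower bounds for separate codes also hold when the sensors overhear all earlier packets. Our schemes do not use overhearing.

\subsection{Decoder}
From $M_0$ and the packets of slots $1,\dots,t$, the receiver forms an estimate $\hat X_t$ of $X_t$. For a horizon $T$, put
\[
P_t=\frac1n\E(X_t-\hat X_t)(X_t-\hat X_t)^\top,\qquad \bar P=\frac1T\sum_{t=1}^TP_t .
\]
If packets take one slot to arrive, as in~\cite{JPT}, the receiver uses $A\hat X_t$ at time $t+1$. For $A=\alpha I$ this only changes each error $d_k$ to $\alpha^2d_k+Q_{kk}$.

\subsection{Performance metrics}
The target set $\cD\subset\R_+^K$ is either $\{d:d_k\le D_k\text{ for all }k\}$ (\emph{individual errors}) or $\{d:\sum_kd_k\le D\}$ (\emph{total error}), with positive $D_k$ or $D$.

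\begin{defn}
A rate $R$ is achievable if, for every $T$ and $\gamma>0$, there are a dimension $n$ and a code of rate $R+\gamma$ with $\diag\bar P\in(1+\gamma)\cD$. The least achievable rates for the three classes are $\Rs$, $\Rc$ and $\Rl$.
\end{defn}

\section{The Filtered Update Scheme}\label{sec:scheme}
A matrix function $f=\sum_jf_jz^j$ of $z=e^{-i\omega}$ acts on sequences by $(fx)_t=\sum_jf_jx_{t-j}$. It is \emph{causal} if $f_j=0$ for $j<0$, and \emph{strictly anticausal} if $f_j=0$ for $j\ge0$. We write $[f]_+$ for the causal part, $f^*$ for the pointwise conjugate transpose, and $\int f$ for the average over $\omega$. Put
\[
a=I-Az,\qquad J=a^*Q^{-1}a,\qquad \lambda=2\|Q^{-1}+A^\top Q^{-1}A\|,
\]
so that $J\preceq\lambda I$.

We use the following classical facts~\cite{WM}. A continuous $\Psi\succ0$ with real Fourier coefficients factors as $\Psi=cc^*$, where $c$ and $c^{-1}$ are bounded, causal and have real coefficients, and $\log\det(c_0c_0^\top)=\int\log\det\Psi$. The block Toeplitz matrix of $\Psi$ with $m$ block rows has log-determinant at least $m\int\log\det\Psi$.

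\subsection{The quantizer}
A sensor does not know the receiver's prediction, so it cannot subtract it. Binning takes the place of the subtraction.

The shared randomness supplies a unit-intensity Poisson process of points $(u,\tau)\in\R^n\times\R_+$, with independent uniform labels in $\{1,\dots,\ell\}$. Given an input $x$, let $p$ be the density of $\mathcal N(x,I_n)$. The sensor selects the point that minimizes $\tau/p(u)$ and sends its label. Call the selected vector $U$. The receiver has a prediction $\hat u$ and a number $v>0$. With $q$ the density of $\mathcal N(\hat u,vI_n)$, it selects the point that minimizes $\tau/q(u)$ among those with the received label.

\begin{lem}[cf.~\cite{LA}]\label{lem:quant}
For fixed $x$ and $\hat u$, we have $U\sim\mathcal N(x,I_n)$. Given $U$, the receiver selects a different point with probability at most $p(U)/(\ell q(U))$.
\end{lem}
\begin{IEEEproof}
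By the mapping theorem, the values $\tau/p(u)$ form a unit-rate Poisson process on $\R_+$ with independent marks $u\sim p$. So the least value $s$ has mean one and is independent of $U\sim p$. Given $(s,U)$, the other points form a Poisson process of intensity at most one. An error requires one of them to have the same label and $\tau/q(u)\le s\,p(U)/q(U)$. The expected number of such points is at most $s\,p(U)/(\ell q(U))$.
\end{IEEEproof}

\subsection{Description of the scheme}
Fix a causal diagonal filter $h=\diag(h_1,\dots,h_K)$. All signals are zero for $t\le0$.

\emph{The encoders.} In slot $t$, sensor $k$ applies a fresh copy of the quantizer to row $k$ of $(hX)_t$. The selected vectors therefore satisfy
\begin{equation}\label{eq:test}
U=hX+Z,
\end{equation}
where $Z$ has independent standard Gaussian entries and is independent of $X$.

\emph{The decoder.} In slot $t$, the receiver recovers $U_{1,t},\dots,U_{K,t}$ in turn. Each time it predicts the next vector linearly from all those already recovered. It then forms a linear estimate of $X_t$.

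\subsection{Noise spectra}
A \emph{noise spectrum} is a continuous, even, positive definite diagonal function $\nu(\omega)$. It specifies the filter with $h^*h=\nu^{-1}$ for which $h$ and $h^{-1}$ are causal. Put $C=Q+a\nu a^*$ and define
\begin{align}
\sR(\nu)&=\frac12\int\log\frac{\det C}{\det\nu},\label{eq:Rnu}\\
\sD(\nu)&=\min_{L\text{ causal}}\int\tr\big[(I-La)\nu(I-La)^*+LQL^*\big],\label{eq:Dnu}
\end{align}
where $L$ is square integrable. From now on $L$ denotes the minimizer. It is the unique causal solution of the Wiener--Hopf equation
\begin{equation}\label{eq:WH}
[LC]_+=[\nu a^*]_+ .
\end{equation}
We also use
\[
W=I-La,\qquad \Sigma=(J+\nu^{-1})^{-1}=\nu-\nu a^*C^{-1}a\nu .
\]
Here $W$ is the receiver's filter, and $\Sigma$ is the error spectrum that it would attain without a deadline.

\section{Main Results}\label{sec:results}
\subsection{When separation costs nothing}
For $P\succ0$, put $P^-=APA^\top+Q$ and
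\[
F(P)=\frac12\log\frac{\det P^-}{\det P},\qquad \Gamma(P)=P^{-1}-(P^-)^{-1}.
\]
Call $P$ \emph{feasible} if $0\prec P\preceq P^-$ and $\diag P\in\cD$. The centralized rate is $\Rc=\min F(P)$ over feasible $P$~\cite{TSM,TKPM}; our proofs recover this. For feasible $P$, define
\[
\Delta(P)=\frac12\log\frac{\prod_k(\lambda+\Gamma(P)_{kk})}{\det(\lambda I+\Gamma(P))}.
\]
By Hadamard's inequality $\Delta(P)\ge0$, with equality if and only if $\Gamma(P)$ is diagonal.

\begin{thm}[Criterion for free separation]\label{thm:iff}
For all $K$, $A$ and $Q\succ0$, and for individual or total errors,
\[
\Rs\ge\min_{P\text{ feasible}}\big[F(P)+\Delta(P)\big].
\]
Moreover, $\Rs=\Rc$ if and only if $\Gamma(P)$ is diagonal for some feasible minimizer $P$ of $F$.
\end{thm}

\begin{thm}[Random walks and AR{[1]} processes]\label{thm:walk}
Let $K$ and $Q\succ0$ be arbitrary, and let $A=\alpha I$ with $0\le\alpha\le1$.
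\begin{enumerate}
\item[(a)] If $\alpha=1$, then for individual or total errors,
\[
\Rs=\Rl=\Rc=\min\Big\{\tfrac12\log\det(I+QP^{-1}):\ P\succ0,\ \diag P\in\cD\Big\}.
\]
\item[(b)] For individual or total errors, $0\le\Rs-\Rc\le\frac K2\log(2-\alpha^2)$.
\item[(c)] Suppose that $\alpha<1$ and that every row of $Q$ has a nonzero off-diagonal entry. Then, for total error, $\Rs>\Rc$ whenever $\Rc>0$.
\end{enumerate}
\end{thm}

For total error, the rate in (a) is explicit in the eigenvalues $q_j$ of $Q$:
\begin{equation}\label{eq:explicit}
\Rs=\frac12\sum_j\log\Big(1+\frac{q_j}{p_j}\Big),\qquad p_j(p_j+q_j)=\varepsilon q_j,
\end{equation}
where $p_j>0$ and $\varepsilon>0$ is chosen so that $\sum_jp_j=D$.

\subsection{The sum rate near the random walk}
By part (c), the centralized bound is generally not attained once $\alpha<1$. The next result gives the exact rate on a neighborhood of the random walk. It assumes no symmetry among the sensors, and $A$ may couple them or be unstable.

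\begin{thm}[Exact sum rate]\label{thm:near}
For every $K$ and $b>1$ there is $\eta>0$ with the following property. If
\begin{equation}\label{eq:regime}
b^{-1}I\preceq Q\preceq bI,\qquad \|A\|\le b,\qquad 0<D\le b,\qquad \|A-I\|\,D\le\eta,
\end{equation}
then, for total error $D$,
\[
\Rs=\min\{\sR(\nu):\ \nu\text{ a noise spectrum with }\sD(\nu)\le D\}.
\]
\end{thm}

For given $Q$ and $D$, however large $D$ is, the theorem covers all $A$ close enough to $I$. For given $Q$ and $A$, it covers all small enough $D$; the case $A=0$ corresponds to the known low-distortion results~\cite{WCW,Ooh10,WC}. For $A=\alpha I$, the last condition in~\eqref{eq:regime} says that the tracking error is a small fraction of the stationary variance.

\subsection{Is it enough to describe the latest sample?}
For one encoder it always is, and by Theorem~\ref{thm:walk}(a) the same holds for separate sensors that track a random walk. This fails for $\alpha$ arbitrarily close to one.

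\begin{thm}[The sensors need memory]\label{thm:latest}
Assume~\eqref{eq:regime}. Let $A=\alpha I$ with $0<\alpha<1$, and suppose that $Q$ is not diagonal. Then $\Rl>\Rs$ for total error $D$.
\end{thm}

\section{Analysis of the Filtered Update Scheme}\label{sec:analysis}
This section uses only that the columns of the innovations are i.i.d.\ with mean zero and covariance $Q$. The rates it gives are therefore achievable for non-Gaussian innovations too.

\begin{lem}\label{lem:sim}
Suppose that in~\eqref{eq:test} every $U_t$ has a linear predictor from $U_1,\dots,U_{t-1}$ with error covariance at most $V$ per column. Fix $T$ and any rate above $\frac12\log\det V$. As $n\to\infty$, the scheme attains the errors of any given causal linear estimator of $X$ from $U$. Here predictors and estimators act in the same way on each column.
\end{lem}
\begin{IEEEproof}
Write $V=S\diag(v_1,\dots,v_K)S^\top$ with $S$ unit lower triangular, so that $\prod_kv_k=\det V$. Applying $S^{-1}$ to the prediction error gives a predictor $\hat u$ of $U_{k,t}$ from the earlier vectors, with error variance at most $v_k$. Use $v=v_k$ and $\ell=\lceil\exp(\frac n2\log v_k+n\gamma)\rceil$ for sensor $k$, with $\gamma>0$ small.

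Compute $\hat u$ from the true earlier vectors. It is then independent of the current Poisson process, and
\[
\frac1n\log\frac{p(U_{k,t})}{q(U_{k,t})}=\frac12\log v_k+\frac{\|U_{k,t}-\hat u\|^2}{2nv_k}-\frac{\|Z_{k,t}\|^2}{2n}.
\]
By the law of large numbers, this converges to a limit that is at most $\frac12\log v_k$. Lemma~\ref{lem:quant} and a union bound on the first error show that all $KT$ vectors are recovered with probability tending to one.

Finally, project each row of the estimate onto the ball of radius $\sqrt{nc}$, where $c$ exceeds all variances of the ideal estimates. With probability tending to one, the output is the ideal estimate. The normalized squared error is always at most $2\|X_{k,t}\|^2/n+2c$, which is uniformly integrable in $n$. So the exceptional event contributes $o(1)$.
\end{IEEEproof}

\begin{lem}[Constant filters]\label{lem:const}
Let $P,P'\succ0$ satisfy $APA^\top+Q\preceq P'$ and $\Gamma:=P^{-1}-P'^{-1}\succeq0$. If $\diag P\in\cD$, then the rate $\frac12\log(\det P'/\det P)$ is achievable by centralized codes. If $\Gamma$ is also diagonal, it is achievable by codes that are both separate and latest-sample.
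\end{lem}
\begin{IEEEproof}
Take $h=\Gamma^{1/2}$, which a centralized encoder can apply even if it is not diagonal. The Kalman filter starts with zero error. By induction its prediction error is at most $P'$, and its filtering error is at most $(P'^{-1}+\Gamma)^{-1}=P$. Apply Lemma~\ref{lem:sim} with $V=I+hP'h$, whose determinant is $\det P'/\det P$.
\end{IEEEproof}

\begin{lem}[General filters]\label{lem:filt}
If $\sD(\nu)\le D$, then $\Rs\le\sR(\nu)$ for total error $D$.
\end{lem}
\begin{IEEEproof}
A causal filter driven by white noise that starts at time $1$ has output covariance at most its stationary covariance. Take $\hat X=Wh^{-1}U$. Since $aX=\xi$, we have $X-\hat X=L\xi-Wh^{-1}Z$. So the total error is at most $\sD(\nu)$ at every time.

Factor $C=cc^*$. The sequence $c^{-1}ah^{-1}U=c^{-1}(\xi+ah^{-1}Z)$ has covariance at most $I$. With $h_0$ the lag-zero coefficient of $h$, multiplication by $h_0c_0$ turns it into $U_t$ minus a linear function of the past. Hence Lemma~\ref{lem:sim} applies with $V=h_0c_0c_0^\top h_0^\top$, and $\log\det V=2\sR(\nu)$.
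\end{IEEEproof}

\section{Choice of the Filters}\label{sec:filters}
The converse will show that any spectrum with the following property is optimal.

\begin{defn}\label{def:bal}
A noise spectrum $\nu$ is \emph{balanced} at slope $\theta>0$ if $L$ is continuous and, for every $\omega$, the matrices
\[
\Lambda=\Sigma-\theta\nu W^*W\nu,\qquad N=(\lambda I+\nu^{-1})^{-1}
\]
satisfy $\diag\Lambda=0$ and $\Lambda\preceq N$.
\end{defn}

We first record an explicit case. Let $A=\alpha I$ with $0\le\alpha\le1$, and let $\nu=\varepsilon I$. For an eigenvalue $q$ of $Q$, define $\rho\in(0,1)$ by
\[
q/\varepsilon=(1-\rho)(1-\alpha^2\rho)/\rho .
\]
Thus $\rho$ is strictly decreasing in $q/\varepsilon$. On the eigenspace of $q$ we have $C=(\varepsilon/\rho)|1-\alpha\rho z|^2$, and $L=\rho/(1-\alpha\rho z)$ solves~\eqref{eq:WH}. Therefore, on that eigenspace,
\begin{equation}\label{eq:scalar}
W=\frac{1-\rho}{1-\alpha\rho z},\qquad \Sigma=\varepsilon\,\frac{1-\alpha^2\rho}{1-\rho}\,|W|^2 .
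\end{equation}
In particular, $\Lambda=0$ when $\alpha=1$ and $\theta=1/\varepsilon$. We now perturb this solution.

\begin{lem}\label{lem:exist}
For every $K$ and $b>1$ there is $\eta>0$ such that, under~\eqref{eq:regime}, some balanced spectrum has $\sD(\nu)=D$.
\end{lem}
\begin{IEEEproof}
Put $\nu=\varepsilon u$ and $\theta=1/\varepsilon$. Then $C=Q+\varepsilon aua^*$, equation~\eqref{eq:WH} reads $[LC]_+=\varepsilon[ua^*]_+$, and
\[
\Lambda=-\varepsilon u\Phi u,\qquad\text{where}\quad \Phi=W^*W-u^{-1}+\varepsilon a^*C^{-1}a .
\]
The function $\Phi$ is also defined at $\varepsilon=0$. We need
\begin{equation}\label{eq:need}
\diag\Phi=0,\qquad -u\Phi u\preceq(\varepsilon\lambda I+u^{-1})^{-1}.
\end{equation}
Call $(A,Q,\varepsilon)$ a \emph{base point} if $\varepsilon=0$, or if $\varepsilon>0$ and $A=I$. At a base point, $u=I$ gives $\Phi=0$. Indeed $L=0$ in the first case, and~\eqref{eq:scalar} applies in the second.

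\emph{Step 1: the function space.} Let $H^1$ be the Sobolev space of matrix functions on the circle with one square-integrable derivative. It is a Banach algebra that embeds in the continuous functions. Call a bounded real-linear operator between rotation-invariant closed subspaces of $L^2$ \emph{regular} if its commutator with the rotation $\omega\mapsto\omega+\tau$ has norm $O(|\tau|)$. Regular operators are bounded on $H^1$, because
\[
\|f'\|_2=\sup_{\tau\ne0}\|f(\cdot+\tau)-f\|_2/|\tau| .
\]
Sums, products and bounded inverses of regular operators are regular. So are $[\cdot]_+$, $\diag$, $f\mapsto f^*$, and multiplication by a smooth function.

At a base point with $u=I$, the map $f\mapsto[fC]_+$ on causal functions is regular. It is coercive in $L^2$ because $C\succeq Q$. Hence it is invertible on the causal part of $H^1$, and it stays invertible under small $H^1$ perturbations of $C$. It follows that $L$ and $\Phi$ are smooth $H^1$-valued functions of $(u,A,Q,\varepsilon)$ near this point. Here $u$ ranges over real diagonal $H^1$ functions.

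\emph{Step 2: the derivative is invertible.} At a base point with $u=I$, put $\Xi=\varepsilon a^*C^{-1}a$. Since $\Phi=0$,
\[
W^*W=I-\Xi=(I+\varepsilon J)^{-1}\succeq(1+\varepsilon\lambda)^{-1}I .
\]
In a real diagonal direction $\delta$, the derivatives with respect to $u$ satisfy
\[
[\dot LC]_+=\varepsilon[W\delta a^*]_+,\qquad \dot\Phi=\delta-\Xi\delta\Xi-W^*\dot La-a^*\dot L^*W .
\]
So $\delta\mapsto\diag\dot\Phi$ is a regular operator on $L^2$.

Let $y=\int\tr(\dot La\delta W^*)$. If $\varepsilon=0$, then $y=0$. Otherwise the equation for $\dot L$ gives $\varepsilon y=\int\tr(\dot LC\dot L^*)\ge0$, and the Cauchy--Schwarz inequality gives
\[
y^2\le\varepsilon y\int\tr(W\delta a^*C^{-1}a\delta W^*).
\]
In both cases $y\le\int\tr[\delta\Xi\delta(I-\Xi)]$. Hence
\[
\int\tr(\delta\dot\Phi)=\int\tr(\delta^2-\delta\Xi\delta\Xi)-2y
\ \ge\int\tr[\delta(I-\Xi)\delta(I-\Xi)]\ \ge\frac{\|\delta\|_2^2}{(1+\varepsilon\lambda)^2}.
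\]
By the Lax--Milgram theorem, $\delta\mapsto\diag\dot\Phi$ is invertible on the real diagonal $L^2$ functions. Being regular, it is also invertible on the real diagonal $H^1$ functions.

\emph{Step 3: solving~\eqref{eq:need}.} By~\eqref{eq:WH}, $\sD(\varepsilon u)=\varepsilon d$, where $d=\int\tr(Wu)$. At base points with $u=I$, we have $d=K$ if $\varepsilon=0$, and $d=\sum_j(1-\rho_j)$ if $A=I$. In the second case $d$ decreases with $\varepsilon$, while $\varepsilon d=\sum_j\sqrt{\varepsilon q_j\rho_j}$ tends to infinity. So there are $\bar\varepsilon,d_0>0$, depending only on $K$ and $b$, such that $\bar\varepsilon d_0\ge2b$ and $d\ge d_0$ at all base points of the compact set
\[
\{b^{-1}I\preceq Q\preceq bI,\ \ \|A\|\le b,\ \ 0\le\varepsilon\le\bar\varepsilon\}.
\]

Apply the implicit function theorem along these base points. By compactness there is $\eta_0>0$ such that, on the part of this set where $\varepsilon\|A-I\|\le\eta_0$, the equation $\diag\Phi=0$ has a solution $u$ that is unique in a fixed small $H^1$ ball around $I$. It depends continuously on the parameters and equals $I$ at base points. Since $A$ and $Q$ are real, $u(-\omega)$ is also a solution, so $u$ is even. The inequality in~\eqref{eq:need} is strict at base points. After decreasing $\eta_0$, it holds throughout, and so do $u\succ0$ and $d\ge d_0/2$.

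Set $\eta=\eta_0d_0/2$. Under~\eqref{eq:regime}, the construction covers every $\varepsilon\in[0,2D/d_0]$. On this interval $\varepsilon d$ moves continuously from $0$ to at least $D$. So it equals $D$ at some $\varepsilon>0$.
\end{IEEEproof}

\begin{lem}\label{lem:nonconst}
If $A=\alpha I$ with $0<\alpha<1$ and $Q$ is not diagonal, then no balanced spectrum is constant in $\omega$.
\end{lem}
\begin{IEEEproof}
Suppose that $\nu$ is constant and balanced. Rescale the rows of $X$ by $\nu^{-1/2}$. The noise spectrum becomes $I$, the new $Q$ is still not diagonal, and the condition $\diag\Lambda=0$ becomes $\diag(\Sigma-W^*\Theta W)=0$ with the diagonal matrix $\Theta=\theta\nu$.

Let $E_j$ be the projections onto the distinct eigenspaces of the new $Q$. By~\eqref{eq:scalar}, $W=\sum_jW_jE_j$ and $\Sigma=W^*\Theta'W$, where
\[
W_j=\frac{1-\rho_j}{1-\alpha\rho_jz},\qquad \Theta'=\sum_j\frac{1-\alpha^2\rho_j}{1-\rho_j}E_j .
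\]
With $H=\Theta-\Theta'$, we thus have $\diag(W^*HW)=0$ for all $\omega$.

Taking the trace gives $\sum_j|W_j|^2\tr(E_jH)=0$. Since $\alpha>0$, the rational functions $|W_j|^2$ have distinct poles and are linearly independent. So $\tr(E_jH)=0$ for all $j$, and hence $\tr(\Theta'W^*HW)=0$. Also $\tr(\Theta W^*HW)=0$, because $\Theta$ is diagonal. Subtracting gives $\tr(HW^*HW)=0$. At $\omega=0$ the matrix $W$ is positive definite, so $H=0$ and $\Theta'$ is diagonal.

Since $\alpha<1$, the coefficients of the $E_j$ in $\Theta'$ are distinct. So $Q$ is a polynomial in $\Theta'$ and is diagonal, a contradiction.
\end{IEEEproof}

\section{Converse Bounds: Proofs of Theorems~\ref{thm:iff}--\ref{thm:latest}}\label{sec:converse}
Let $R$ be achievable. Take codes with $T\to\infty$, rate $R+o(1)$ and $\diag\bar P\in(1+o(1))\cD$. All $o(1)$ terms below are uniform in $n$.

We may assume that $\hat X_t$ is the conditional mean given the receiver's information. We may also assume that $\tr P_T=O(\sqrt T)$. Indeed, one of the last $\lceil\sqrt T\rceil$ times has this property, and stopping there multiplies the average errors by at most $1+o(1)$.

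Let $M$ consist of $M_0$ and all packets up to time $T$. From now on $X$ denotes the sequence $(X_1,\dots,X_T)$ padded with zeros, and $X_{T+1}=AX_T+\xi_{T+1}$ is kept as a separate variable. Inner products and norms of sequences sum over all times, rows and columns. We write $\mathsf h$ for differential entropy. Since $X_{T+1}-A\hat X_T$ has average covariance $AP_TA^\top+Q$ per column,
\begin{equation}\label{eq:start}
\mathsf h(X,X_{T+1})-\mathsf h(X_{T+1}|M)\ge\frac{nT}2\big[\log\det(2\pi eQ)-o(1)\big].
\end{equation}

\subsection{A variable that decouples the sensors}
Define the $2K\times K$ filter
\[
\beta=\begin{pmatrix}Q^{-1/2}(I+Az)\\ (\lambda I-2Q^{-1}-2A^\top Q^{-1}A)^{1/2}\end{pmatrix},
\qquad\text{so that}\quad \beta^*\beta=\lambda I-J .
\]
Let $Y=\beta X+Z'$, where $Z'$ is standard Gaussian noise on times $1,\dots,T+1$, independent of everything else. Put $\cY=(Y,X_{T+1})$.

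\begin{lem}\label{lem:indep}
For a separate code, even with overhearing, the $K$ paths $(X_{k,t})_{t\le T}$ are independent given $(\cY,M)$. For a latest-sample code, all $KT$ vectors $X_{k,t}$ are independent given $(\cY,M)$.
\end{lem}
\begin{IEEEproof}
In the log-density of $(X,\cY)$, the part that is quadratic in $x$ is
\[
-\tfrac12\ip x{Jx}-\tfrac12\|\beta x\|^2=-\tfrac\lambda2\|x\|^2 .
\]
So the entries of $X$ are independent given $\cY$ and $M_0$. The indicator that the packets take given values is a product of one factor for each packet. For a separate code, each factor involves the path of one sensor. For a latest-sample code, it involves one vector $X_{k,t}$. Conditioning on the packets therefore preserves the stated product forms.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:iff}}
Put $P=\bar P$. It is positive definite because the packets take finitely many values. Summing $P_{t+1}\preceq AP_tA^\top+Q$ over $0\le t<T$, with $P_0=0$, gives $P\preceq P^-$. Let
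\[
\Omega=(P^{-1}+A^\top Q^{-1}A)^{-1},\qquad S=\Omega A^\top Q^{-1},
\]
and for $1\le t\le T$ let
\[
r_t=X_t-\hat X_t-S(X_{t+1}-A\hat X_t)=(I-SA)(X_t-\hat X_t)-S\xi_{t+1}.
\]
Since $I-SA=\Omega P^{-1}$, the covariance of $r_t$, averaged over times and columns, is $\Omega$.

For fixed $(M,X_{T+1})$, the map $X\mapsto(r_t)$ is affine with unit Jacobian. Let $g$ be the Gaussian density for $X$ under which the columns of the $r_t$ are i.i.d.\ $\mathcal N(0,\Omega)$. Then
\[
\mathsf h(X|M,X_{T+1})=\frac{nT}2\log\det(2\pi e\Omega)-\mathcal K,
\]
where $\mathcal K\ge0$ is the expected divergence of the true conditional law from $g$. We have $I(X,X_{T+1};M)\le nT(R+o(1))$ and $\det Q/\det\Omega=\det P^-/\det P$. With~\eqref{eq:start}, these give
\begin{equation}\label{eq:slack}
R\ge F(P)+\frac{\mathcal K}{nT}-o(1).
\end{equation}
This holds for all three classes of codes.

For a separate code we can bound $\mathcal K$ from below. By the chain rule, the expected divergence does not increase when both laws are conditioned on the output $Y$ of the same channel. The identities $\Omega^{-1}S=A^\top Q^{-1}$ and $S^\top\Omega^{-1}S=Q^{-1}-(P^-)^{-1}$ show that the precision matrix of $g$ is the Toeplitz matrix of $J$ plus a block diagonal matrix. The blocks of the latter are $P^{-1}-Q^{-1}$ at $t=1$ and $\Gamma(P)$ at $t\ge2$. Conditioning on $Y$ adds $\beta^*\beta$. The resulting precision matrix $H$ is block diagonal in time, with blocks $\lambda I+\Gamma(P)$ at $t\ge2$.

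Let $\pi$ be a law with mean $\bar x$ under which the sensors' paths are independent. For every $\mu$,
\[
\E_\pi\ip{x-\mu}{H(x-\mu)}\ge\E_\pi\ip{x-\bar x}{H(x-\bar x)}=\E_\pi\ip{x-\bar x}{(\diag H)(x-\bar x)} .
\]
The divergence of $\pi$ from the Gaussian with mean $\bar x$ and precision $\diag H$ is nonnegative. Hence its divergence from any Gaussian with precision $H$ is at least $\frac n2\log(\det\diag H/\det H)$. By Lemma~\ref{lem:indep}, we obtain $\mathcal K\ge n(T-1)\Delta(P)$.

The matrices $P$ are bounded, and~\eqref{eq:slack} bounds their determinants away from zero. Pass to a convergent subsequence. The limit is feasible and satisfies $R\ge F(P)$ for centralized codes, and $R\ge F(P)+\Delta(P)$ for separate codes. The same compactness shows that the minima in the theorem are attained.

Lemma~\ref{lem:const} with $P'=P^-$ now gives $\Rc=\min F$. It also gives $\Rs=\Rc$ when some minimizer has diagonal $\Gamma(P)$. Conversely, if $\Rs=\Rc$, then some feasible $P$ has $F(P)+\Delta(P)\le\min F$. This $P$ is a minimizer with $\Delta(P)=0$.\hfill\IEEEQED

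\subsection{Proof of Theorem~\ref{thm:walk}}
(a) For $A=I$ the constraint $P\preceq P^-$ is vacuous, and $\nabla F=-\Gamma(P)/2$. Small changes in the off-diagonal entries of a minimizer preserve feasibility. So the off-diagonal entries of $\Gamma(P)$ vanish, and Lemma~\ref{lem:const} gives the claim.

For total error, we may also move error between diagonal entries, so $\Gamma(P)=I/\varepsilon$ for some $\varepsilon>0$. Then $Q=(P^{-1}-I/\varepsilon)^{-1}-P$ commutes with $P$, and~\eqref{eq:explicit} follows.

(b) Let $P_1$ be a minimizer for $A=I$ and $P_\alpha$ a minimizer for $A=\alpha I$, with the same $Q$ and $\cD$. By (a), the matrix $P_1^{-1}-(P_1+Q)^{-1}$ is diagonal. Also $\alpha^2P_1+Q\preceq P_1+Q$. Lemma~\ref{lem:const} with $P'=P_1+Q$ therefore gives
\[
\Rs\le\frac12\log\frac{\det(P_1+Q)}{\det P_1}\le\frac12\log\frac{\det(P_\alpha+Q)}{\det P_\alpha}.
\]
The claim follows from $P_\alpha+Q=P_\alpha^-+(1-\alpha^2)P_\alpha\preceq(2-\alpha^2)P_\alpha^-$.

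(c) The feasible set is convex. The second derivative of $2F$ in a symmetric direction $\delta\ne0$ is $\tr(P^{-1}\delta)^2-\tr(\alpha^2(P^-)^{-1}\delta)^2$. This is positive because $0\preceq\alpha^2(P^-)^{-1}\prec P^{-1}$. So the minimizer is unique, and it is invariant under every orthogonal map that preserves $Q$. Hence $P$ and $\Gamma(P)$ act as scalars $p_j$ and $\gamma_j$ on the eigenspaces of $Q$, whose distinct eigenvalues we call $q_j$.

Since $\Rc>0$, some $\gamma_j$ is positive. Error can be moved freely among the eigenspaces with $\gamma_j>0$. So the quantity
\[
\frac1{p_j}-\frac{\alpha^2}{\alpha^2p_j+q_j}=\gamma_j+\frac{1-\alpha^2}{\alpha^2p_j+q_j}
\]
is the same on all of them. If two of them had the same $\gamma_j$, they would have the same $\alpha^2p_j+q_j$, then the same $p_j$, and then the same $q_j$. Thus each of them is a full eigenspace of $\Gamma(P)$.

If $\Gamma(P)$ were diagonal, such an eigenspace would contain a coordinate vector. That vector would be an eigenvector of $Q$, contrary to the hypothesis on the rows of $Q$. Theorem~\ref{thm:iff} completes the proof.\hfill\IEEEQED

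\subsection{Balanced spectra are optimal}
\begin{lem}\label{lem:conv}
Let $\nu$ be balanced at slope $\theta$. If $R$ is achievable by separate codes for total error $D$, then
\[
2R+\theta D\ge2\sR(\nu)+\theta\sD(\nu).
\]
For latest-sample codes, the same bound holds with $\kappa=\log\det\int N^{-1}-\int\log\det N^{-1}$ added to the right side.
\end{lem}
\begin{IEEEproof}
Let $\mathbf e=X-\E[X|M]$ be the error after all $T$ slots. We bound a filtered norm of $\mathbf e$ from above using the deadline, and from below using the rate.

\emph{Step 1: the deadline.} Put
\[
G=W\nu a^*Q^{-1}-L=(\nu a^*-LC)Q^{-1},\qquad B=I+Ga=W\nu\Sigma^{-1}.
\]
By~\eqref{eq:WH}, $G$ is strictly anticausal, so $\int LQG^*=0$. Moreover,
\[
B\Sigma B^*=W\nu(\nu^{-1}+J)\nu W^*=W\nu W^*+(L+G)Q(L+G)^* .
\]
Therefore
\begin{equation}\label{eq:dual}
\int\tr B\Sigma B^*=\sD(\nu)+\int\tr GQG^* .
\end{equation}

Let $\xi$ be $(\xi_1,\dots,\xi_T)$ padded with zeros, and put $X'=X+G\xi$. The vector $(G\xi)_t$ involves only innovations after time $t$, so it is independent of $X_t-\hat X_t$. Estimate $X'_t$ by $\hat X_t$ for $1\le t\le T$ and by zero otherwise. The conditional mean does at least as well, so
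\[
\E\|X'-\E[X'|M]\|^2\le nT\Big(\tr\bar P+\int\tr GQG^*\Big).
\]
The sequences $aX$ and $\xi$ differ only at time $T+1$, where $(aX)_{T+1}=-AX_T$. So $B\mathbf e$ differs from $X'-\E[X'|M]$ by the response of $G$ to the single input $-A\mathbf e_T$. This response has mean square norm $O(n\tr P_T)=O(n\sqrt T)$. By the triangle inequality and~\eqref{eq:dual},
\begin{equation}\label{eq:up}
\frac{\E\|B\mathbf e\|^2}{nT}-\int\tr B\Sigma B^*\le D-\sD(\nu)+o(1).
\end{equation}

\emph{Step 2: separation.} Note that $N^{-1}=\Sigma^{-1}+\beta^*\beta$. Define
\[
\Psi=(I+\beta\Sigma\beta^*)^{-1},\qquad \Pi=N^{-1}(N-\Lambda)N^{-1}.
\]
Since $\nu$ is balanced, $\Pi\succeq0$ and $\diag\Pi=N^{-1}$. Consider the errors
\[
\mathbf y=Y-\E[Y|M]=\beta\mathbf e+Z',\qquad \mathbf e'=X-\E[X|\cY,M],
\]
\[
\tilde{\mathbf e}=\mathbf e-N\beta^*\mathbf y=N\Sigma^{-1}\mathbf e-N\beta^*Z' .
\]
By Lemma~\ref{lem:indep}, the parts of $\mathbf e'$ that belong to different sensors are uncorrelated. The difference $\tilde{\mathbf e}-\mathbf e'$ is a function of $(\cY,M)$, so it is uncorrelated with $\mathbf e'$. Hence
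\begin{equation}\label{eq:order}
\E\ip{\mathbf e'}{N^{-1}\mathbf e'}=\E\ip{\mathbf e'}{\Pi\mathbf e'}\le\E\ip{\tilde{\mathbf e}}{\Pi\tilde{\mathbf e}} .
\end{equation}
The Woodbury identity gives $\beta^*\Psi\beta=\Sigma^{-1}-\Sigma^{-1}N\Sigma^{-1}$, and so
\[
\beta^*\Psi\beta+\Sigma^{-1}N\Pi N\Sigma^{-1}=\Sigma^{-1}(\Sigma-\Lambda)\Sigma^{-1}=\theta B^*B .
\]
As $Z'$ is independent of $\mathbf e$, it follows that
\begin{equation}\label{eq:quad}
\E\ip{\mathbf y}{\Psi\mathbf y}+\E\ip{\mathbf e'}{N^{-1}\mathbf e'}\le\theta\,\E\|B\mathbf e\|^2+n(T+1)\chi,
\end{equation}
where $\chi=\int\tr(\Psi+\beta N\Pi N\beta^*)$. The same identity gives
\begin{equation}\label{eq:chi}
\chi+\theta\int\tr B\Sigma B^*=\int\tr\big[\Psi(I+\beta\Sigma\beta^*)\big]+\int\tr(\Pi N)=2K+K .
\end{equation}

\emph{Step 3: the rate.} We have
\[
nT(R+o(1))\ge I(X,\cY;M)\ge\mathsf h(X,X_{T+1})+\mathsf h(Z')-\mathsf h(X_{T+1}|M)-\mathsf h(Y|M)-\mathsf h(X|\cY,M).
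\]
Bound the last two entropies by cross-entropies with Gaussian laws whose precision matrices are the Toeplitz matrices of $\Psi$ and $N^{-1}$. The determinant bound of Section~\ref{sec:scheme} gives
\begin{align}
2\,\mathsf h(Y|M)&\le\E\ip{\mathbf y}{\Psi\mathbf y}+n(T+1)\Big(2K\log2\pi-\int\log\det\Psi\Big),\nonumber\\
2\,\mathsf h(X|\cY,M)&\le\E\ip{\mathbf e'}{N^{-1}\mathbf e'}+nT\Big(K\log2\pi-\int\log\det N^{-1}\Big).\label{eq:ent}
\end{align}
Now $\mathsf h(Z')=n(T+1)K\log(2\pi e)$, $\det\Psi=\det N/\det\Sigma$ and $\det Q/\det\Sigma=\det C/\det\nu$. Combining these with~\eqref{eq:start}, \eqref{eq:quad} and~\eqref{eq:chi} yields
\[
2R\ge2\sR(\nu)-\theta\Big(\frac{\E\|B\mathbf e\|^2}{nT}-\int\tr B\Sigma B^*\Big)-o(1).
\]
Together with~\eqref{eq:up}, this proves the first claim.

For a latest-sample code, Lemma~\ref{lem:indep} shows that $\mathbf e'$ is also uncorrelated across time. So $\E\ip{\mathbf e'}{N^{-1}\mathbf e'}$ is unchanged if $N^{-1}$ is replaced by the constant matrix $\int N^{-1}$. Using this constant precision in~\eqref{eq:ent} lowers its right side by $nT\kappa$, which proves the second claim.
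\end{IEEEproof}

\emph{Proof of Theorem~\ref{thm:near}:} Lemma~\ref{lem:exist} gives a balanced $\nu$ with $\sD(\nu)=D$, and Lemma~\ref{lem:conv} gives $\Rs\ge\sR(\nu)$. By Lemma~\ref{lem:filt}, $\Rs\le\sR(\nu')$ for every noise spectrum $\nu'$ with $\sD(\nu')\le D$, including $\nu$.\hfill\IEEEQED

\emph{Proof of Theorem~\ref{thm:latest}:} For the same $\nu$, Lemma~\ref{lem:conv} gives $\Rl\ge\Rs+\kappa/2$. By Lemma~\ref{lem:nonconst}, some diagonal entry of $N^{-1}=\lambda I+\nu^{-1}$ is not constant. Strict concavity of the logarithm gives $\kappa>0$.\hfill\IEEEQED

\section{Discussion}
For a random walk, separate sensors lose nothing in sum rate, and each can forget everything but its latest sample. For correlated AR[1] processes with $\alpha$ slightly below one, both statements fail. In both cases our schemes match converses that allow overhearing, so feedback from the receiver does not lower the sum rate.

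Theorems~\ref{thm:iff} and~\ref{thm:walk} hold at all rates, but Theorems~\ref{thm:near} and~\ref{thm:latest} are local. The constant $\eta$ comes from a compactness argument and depends on the upper bound for $D$. Lemma~\ref{lem:conv} has no such restriction and can certify a given spectrum for any parameters. We do not know the full set of parameters for which a balanced spectrum exists.

We have taken one sample per slot and constrained only the sum of the rates. The slow-sampling model of~\cite{JPT}, in which a sample is refined over several slots, remains open for separate sensors. So does the full region of individual rates. Finally, our rates are limits of large dimension, and Theorem~\ref{thm:latest} does not settle the question in~\cite{JPT} of the best single encoder in a fixed dimension.

\end{document}
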